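# Fractional Saddle-Point Problems: Nonconvergence of the Extragradient Method and a Convergent Adaptive Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection gradient methods for convex–concave fractional programming reset a parameter to the current value of the ratio at every step. We show that this principle fails when a second player maximizes the ratio, even after the extragradient correction is added. There are $3\times3$ ratio games, with denominators arbitrarily close to a constant, in which the extragradient iterates stay away from the unique equilibrium for all sufficiently small step sizes and an open set of initial points. There is also a single $5\times5$ game in which every constant step size fails from some initial point. This gives a negative answer to a question of Daskalakis, Foster and Golowich. We also give a single-loop projection method with a slowly updated parameter and a vanishing anchor. For a smooth nonnegative convex–concave numerator and a smooth positive concave–convex denominator on compact convex sets, its iterates converge to a saddle point and its $n$th iterate has duality gap $O(1/n)$.

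## 1. Introduction

Ratios that one party minimizes and another maximizes occur in von Neumann's growth model [1], in stochastic games [2] and in competitive reinforcement learning [3].

We study the fractional saddle-point problem

$$\theta^*:=\min_{x\in X}\max_{y\in Y}V(x,y),\qquad V:=\frac fg, \tag{1}$$

where $X$ and $Y$ are nonempty compact convex subsets of Euclidean spaces. We write $Z=X\times Y$ and $z=(x,y)$. Both functions are differentiable near $Z$ and satisfy the following conditions on $Z$:

- **($A_f$)** $f\ge0$ is convex in $x$ and concave in $y$, and $\nabla f$ is $L_f$-Lipschitz.
- **($A_g$)** $g$ is concave in $x$ and convex in $y$, $\nabla g$ is $L_g$-Lipschitz, and $0<m\le g\le M$.

Accuracy is measured by the duality gap, whose zeros form the solution set:

$$\operatorname{gap}(x,y):=\max_{y'\in Y}V(x,y')-\min_{x'\in X}V(x',y),\qquad \mathcal S:=\{z\in Z:\operatorname{gap}(z)=0\}.$$

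The basic example is von Neumann's *ratio game*

$$V(x,y)=\frac{\langle x,Ry\rangle}{\langle x,Sy\rangle},\qquad 0\le R_{ij}\le1,\quad 0<\zeta\le S_{ij}\le1, \tag{2}$$

played on two probability simplices.

When $Y$ is a point, (1) is a convex–concave fractional program. Dinkelbach [4] solves it by repeatedly minimizing $f-\theta_ng$, where $\theta_n$ is the current ratio. Boţ and Csetnek [5] replace this subproblem by one proximal gradient step. Prangprakhon, Feesantia and Nimana [6], whose work is our starting point, use one projected step along $-(\nabla f-\theta_n\nabla g)$ and obtain convergence of the iterates with an $O(1/n)$ rate. At the current point this direction equals $-g\nabla V$, so their method is projected gradient descent on the ratio with rescaled steps.

With two players, gradient steps need a correction even when $g\equiv1$. Put $\widetilde\nabla\varphi:=(\nabla_x\varphi,-\nabla_y\varphi)$, and let $P_Z$ be the metric projection. The natural counterpart of the method in [6] is Korpelevich's extragradient method [7]:

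$$\bar z_n=P_Z\big(z_n-\eta_n\widetilde\nabla V(z_n)\big),\qquad z_{n+1}=P_Z\big(z_n-\eta_n\widetilde\nabla V(\bar z_n)\big). \tag{3}$$

Daskalakis, Foster and Golowich [3] showed that ratio games can violate the Minty condition on which the usual analysis of (3) rests. They nevertheless observed convergence numerically. They posed as an open problem whether (3), with a constant step size, has last-iterate convergence in ratio games for any fixed $\zeta>0$. We are not aware of an earlier answer.

Several neighboring results are known. Optimistic gradient methods have guarantees in single-controller games [8]. Spurious attracting cycles occur for general nonconvex–nonconcave functions [9], but every stationary point of a ratio game is a global saddle point. Simultaneous policy iteration can cycle in stochastic games [10], but it takes full steps rather than small ones. Finally, finite stochastic games can be solved by methods that maintain separate value estimates [11,12,13]. These need $\widetilde O(1/\epsilon)$ iterations for a prescribed accuracy $\epsilon$ [12], or converge linearly with game-dependent constants [13]. They do not cover nonlinear $f$ and $g$ on general convex sets.

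Our main result is a negative answer to the question in [3] for **every** $\zeta\in(0,1)$.

- In a suitable $3\times3$ game, from an open set of initial points and for all sufficiently small step sizes, the gap of the iterates of (3) stays bounded away from zero. If $\sum\eta_n=\infty$, their weighted averages fail as well. The failure survives small perturbations of the game and of the method (Theorem 3 and Corollary 1).
- In one fixed $5\times5$ game, every constant step size fails from some initial point (Corollary 2).

We also show that the conclusions of [6] can be recovered for all of problem (1). Keeping $\nabla f$ and $\nabla g$ separate allows $\theta_n$ to lag behind the current ratio. We combine such a lag with a vanishing anchor, and prove convergence of the whole sequence and $\operatorname{gap}(z_n)=O(1/n)$ (Theorems 1 and 2). In high dimension, deterministic first-order methods cannot improve this order even when $g\equiv1$ [14].

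The slow value update follows an idea of [11], anchoring comes from [15,16], and Lemma 2 is a strongly monotone version of the residual monotonicity proved in [17]. The counterexample uses classical normal-form averaging [18].

Section 2 collects the tools. Section 3 analyzes the convergent method. Section 4, which can be read independently, constructs the counterexamples. Section 5 concludes.

## 2. Preliminaries

Let $N_Z(z)$ be the normal cone to $Z$ at $z\in Z$. Then $z=P_Z(a)$ if and only if $a-z\in N_Z(z)$. For an operator $T$ on $Z$, define the residual

$$r_T(z):=\operatorname{dist}\big(0,\,T(z)+N_Z(z)\big).$$

The definition gives

$$\langle T(z),z-z'\rangle\le r_T(z)\|z-z'\|\qquad\forall z'\in Z. \tag{4}$$

If $\varphi$ is smooth and convex–concave, then $\widetilde\nabla\varphi$ is monotone. The saddle points of $\varphi$ form a nonempty product of compact convex sets. They are exactly the points $z\in Z$ with $\langle\widetilde\nabla\varphi(z),z'-z\rangle\ge0$ for all $z'\in Z$.

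**Proposition 1.** *The set $\mathcal S$ is the set of saddle points of $f-\theta^*g$, whose saddle value is zero. In particular, $\mathcal S$ is a nonempty product of compact convex sets, and*

$$(f-\theta^*g)(x',y)\le0\le(f-\theta^*g)(x,y')\qquad\forall (x',y')\in\mathcal S,\ (x,y)\in Z.$$

**Proof.** For $\theta\ge0$, the function $f-\theta g$ is convex–concave. Its saddle value is continuous and strictly decreasing in $\theta$, is nonnegative at $0$, and tends to $-\infty$. It therefore has exactly one zero. Since $g>0$, a point is a saddle point of $V$ with value $\theta$ if and only if it is a saddle point of $f-\theta g$ with value zero. □

**Proposition 2** ([7,19])**.** *Let $T$ be $L$-Lipschitz on $Z$, let $\eta>0$ with $\eta L\le1$, and let $z\in Z$. Put $\bar z=P_Z(z-\eta T(z))$ and $z^+=P_Z(z-\eta T(\bar z))$. Then*

$$\|z^+-z'\|^2\le\|z-z'\|^2-2\eta\langle T(\bar z),\bar z-z'\rangle\qquad\forall z'\in Z.$$

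**Proposition 3.** *Suppose that $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in(0,1]$, $\sum\beta_n=\infty$ and $\{b_n\}$ is bounded. Then $\limsup a_n\le\limsup b_n$.*

**Proof.** If $c>\limsup b_n$, then eventually $(a_{n+1}-c)_+\le(1-\beta_n)(a_n-c)_+$. □

## 3. Algorithm and Convergence Results

Fix bounds

$$D\ge\operatorname{diam}Z,\qquad B\ge\max_Z\|\nabla g\|,\qquad \Theta\ge\max_Z\frac{f+D^2}{g},$$

with $D>0$, and put $Q=M/m$ and $b=BD/m$.

> **Algorithm 1: Adaptive projection extragradient method.**
>
> **Initialization:** Choose $z_1=(x_1,y_1)\in Z$. Set $\theta_1=V(z_1)$ and
> $$\eta=\frac1{4(L_f+\Theta L_g+1)},\qquad n_0=\frac{45Q(1+b)^2}{\eta},$$
> $$\omega(x,y)=\tfrac12\big(\|x-x_1\|^2-\|y-y_1\|^2+D^2\big).$$
>
> **Step 1:** Set $\mu_n=n_0/(n+n_0)$, $\Phi_n=f+\mu_n\omega-\theta_ng$ and
> $$T_n(z)=\widetilde\nabla\Phi_n(z)=\widetilde\nabla f(z)-\theta_n\widetilde\nabla g(z)+\mu_n(z-z_1).$$
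> Compute
> $$\bar z_n=P_Z(z_n-\eta T_n(z_n)),\qquad z_{n+1}=P_Z(z_n-\eta T_n(\bar z_n)).$$
>
> **Step 2:** Update
> $$\theta_{n+1}=\theta_n+\frac{3\,\Phi_n(z_n)}{m(n+n_0)}.$$
> Increase $n$ by one and return to Step 1.

**Remark 1.** An iteration uses two projections, two gradients of each function and one value of each function. No target accuracy is needed. Note that $0\le\omega\le D^2$ on $Z$.

**Lemma 1.** *For every $n$, we have $\theta_n\in[0,\Theta]$ and $\Phi_n$ is convex–concave. The operator $T_n$ is $\mu_n$-strongly monotone and $\frac1{4\eta}$-Lipschitz.*

**Proof.** Since $n_0\ge3Q$, Step 2 makes $\theta_{n+1}$ a convex combination of $\theta_n$ and $(f+\mu_n\omega)(z_n)/g(z_n)\in[0,\Theta]$. The remaining claims follow from ($A_f$), ($A_g$) and $\mu_n\le1$. □

Write $r_n:=r_{T_n}(z_n)$. The next lemma shows that Step 1 contracts the residual.

**Lemma 2.** *We have $\|\bar z_n-z_n\|\le\eta r_n$ and $r_{T_n}(z_{n+1})\le(1-\eta\mu_n/3)\,r_n$.*

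**Proof.** We drop the index $n$ and write $z^+=z_{n+1}$, $p=(z-\bar z)/\eta$ and $q=(z-z^+)/\eta$. Testing the inclusion $p-T(z)\in N_Z(\bar z)$ at $z$ and at $z^+$, and using (4), gives

$$\|p\|^2\le\langle T(z),p\rangle\le r\|p\|,\qquad \langle T(z),q-p\rangle\le\langle p,q-p\rangle.$$

The first claim follows.

Since $q-T(\bar z)\in N_Z(z^+)$, the vector $\xi:=T(z^+)+q-T(\bar z)$ satisfies $r_T(z^+)\le\|\xi\|$. Lipschitz continuity gives $\|\xi-q\|\le\frac12\|p-q\|$. The normal cone inequality and strong monotonicity give

$$\langle\xi,q\rangle\le\langle T(z^+),q\rangle\le\langle T(z),q\rangle-\eta\mu\|q\|^2\le r\|p\|+\langle p,q-p\rangle-\eta\mu\|q\|^2.$$

Using $\eta\mu\le1/4$ and $\|p\|^2\le2\|p-q\|^2+2\|q\|^2$, we obtain

$$\begin{aligned}\|\xi\|^2&=\|\xi-q\|^2+2\langle\xi,q\rangle-\|q\|^2\\&\le2r\|p\|-\|p\|^2-\tfrac34\|p-q\|^2-2\eta\mu\|q\|^2\\&\le2r\|p\|-(1+\eta\mu)\|p\|^2\le\frac{r^2}{1+\eta\mu}.\end{aligned}$$

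Finally, $(1+a)^{-1/2}\le1-a/3$ for $0\le a\le1/4$. □

We now control the residual and the parameter error together. Put

$$d_n=|\theta_n-\theta^*|,\quad \rho_n=\frac{Dr_n}m,\quad E=\frac{n_0D^2}m,\quad A=\max\{E,(n_0+1)d_1,(n_0+1)\rho_1\}.$$

In the rest of this section, $t$ abbreviates $n+n_0$.

**Lemma 3.** *For every $n$,*

$$d_n\le\frac{3A}t,\qquad\rho_n\le\frac At,\qquad\frac{|\Phi_n(z_n)|}m\le\frac{(3Q+2)A}t.$$

*Moreover, $\limsup r_n/\mu_n\le D/(1+2b)$.*

**Proof.** Convexity, concavity and (4) give, for every $z'=(x',y')\in Z$,

$$\Phi_n(x_n,y')-r_n\|z_n-z'\|\le\Phi_n(z_n)\le\Phi_n(x',y_n)+r_n\|z_n-z'\|. \tag{5}$$

Let $e_n=(\theta_n-\theta^*)/\mu_n$, so that $\Phi_n=(f-\theta^*g)+\mu_n(\omega-e_ng)$. For $z'\in\mathcal S$, Proposition 1 turns (5) into

$$\mu_n(\omega-e_ng)(x_n,y')-r_n\|z_n-z'\|\le\Phi_n(z_n)\le\mu_n(\omega-e_ng)(x',y_n)+r_n\|z_n-z'\|. \tag{6}$$

Hence there is $c_n\in[m,M]$ with

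$$|\Phi_n(z_n)+c_n(\theta_n-\theta^*)|\le m(\rho_n+E/t). \tag{7}$$

On $Z$ we have $\|T_{n+1}-T_n\|\le B|\theta_{n+1}-\theta_n|+Dn_0/t^2$. Put $k=\eta n_0/3=15Q(1+b)^2$. Step 2, (7) and Lemma 2 now yield

$$\begin{aligned}d_{n+1}&\le\Big(1-\frac3t\Big)d_n+\frac3t\Big(\rho_n+\frac Et\Big),\\ \rho_{n+1}&\le\Big(1-\frac kt\Big)\rho_n+\frac{3b}t\Big(Qd_n+\rho_n+\frac Et\Big)+\frac E{t^2}.\end{aligned} \tag{8}$$

The first two bounds of the lemma hold at $n=1$. If they hold at $n$, then (8) gives

$$d_{n+1}\le\frac{3A}t-\frac{3A}{t^2}\le\frac{3A}{t+1},\qquad \rho_{n+1}\le\frac At-\frac{(k-15bQ-1)A}{t^2}\le\frac A{t+1}.$$

They therefore hold for all $n$, and the third bound follows from (7).

Let $\bar d=\limsup td_n$ and $\bar\rho=\limsup t\rho_n$. Multiplying (8) by $t+1$ and applying Proposition 3 gives

$$2\bar d\le3(\bar\rho+E),\qquad (k-1)\bar\rho\le3b(Q\bar d+\bar\rho+E)+E.$$

Thus $k\bar\rho\le K(\bar\rho+E)$ with $K=1+15bQ/2$. Since $k\ge2K(1+b)$, we get $\bar\rho\le E/(1+2b)$. This is the last claim, because $r_n/\mu_n=Dt\rho_n/E$. □

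**Theorem 1.** *Under ($A_f$) and ($A_g$), the sequence $\{z_n\}$ generated by Algorithm 1 converges to a point of $\mathcal S$.*

**Proof.** By Lemma 3, $r_n\to0$ and $\theta_n\to\theta^*$. Passing to the limit in (4) shows that every cluster point of $\{z_n\}$ lies in $\mathcal S$. By Lemma 2, $\bar z_n-z_n\to0$.

We first identify the limit. For $e\ge0$, let $\nu(e)$ be the saddle value of $\omega-eg$ on the product set $\mathcal S$. The function $\nu$ is continuous, with $\nu(0)\ge0$ and $\nu(e)\le D^2-me$. Hence $\nu(\hat e)=-m\hat e/3$ for some $\hat e\ge0$. Let $\hat z=(\hat x,\hat y)$ be the saddle point of $\omega-\hat eg$ on $\mathcal S$, and put

$$\alpha=\limsup|e_n-\hat e|,\qquad\sigma=\limsup\|z_n-\hat z\|.$$

Both are finite, by Lemma 3 and compactness.

Since all cluster points lie in $\mathcal S$,

$$(\omega-\hat eg)(\hat x,y_n)\le\nu(\hat e)+o(1),\qquad(\omega-\hat eg)(x_n,\hat y)\ge\nu(\hat e)-o(1).$$

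Inequality (6) with $z'=\hat z$ therefore gives numbers $c_n'\in[m,M]$ such that

$$\Big|\frac{\Phi_n(z_n)}{\mu_n}+\frac{m\hat e}3+c'_n(e_n-\hat e)\Big|\le\frac{r_n}{\mu_n}\|z_n-\hat z\|+o(1).$$

Step 2 can be written as

$$e_{n+1}=\Big(1+\frac1t\Big)\Big(e_n+\frac3{mt}\,\frac{\Phi_n(z_n)}{\mu_n}\Big),$$

and $\Phi_n(z_n)/\mu_n$ is bounded. Consequently,

$$|e_{n+1}-\hat e|\le\Big(1-\frac2t\Big)|e_n-\hat e|+\frac1t\Big(\frac{3r_n}{m\mu_n}\|z_n-\hat z\|+o(1)\Big).$$

Proposition 3 and Lemma 3 imply

$$\alpha\le\frac{3D}{2m(1+2b)}\,\sigma. \tag{9}$$

Next, decompose

$$T_n=\widetilde\nabla(f-\theta^*g)+\mu_nJ-\mu_n(e_n-\hat e)\widetilde\nabla g,\qquad J:=\widetilde\nabla(\omega-\hat eg).$$

The first operator is monotone and $\hat z\in\mathcal S$, so its contribution to $\langle T_n(\bar z_n),\bar z_n-\hat z\rangle$ is nonnegative. The operator $J$ is $1$-strongly monotone. Moreover, $\liminf\langle J(\hat z),\bar z_n-\hat z\rangle\ge0$, by the choice of $\hat z$ and the location of the cluster points. Proposition 2 thus gives

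$$\|z_{n+1}-\hat z\|^2\le(1-2\eta\mu_n)\|z_n-\hat z\|^2+2\eta\mu_n\big(B|e_n-\hat e|\,\|z_n-\hat z\|+o(1)\big).$$

By Proposition 3 and (9),

$$\sigma^2\le B\alpha\sigma\le\frac{3b}{2(1+2b)}\sigma^2\le\frac34\sigma^2.$$

Hence $\sigma=0$. □

**Theorem 2.** *Under ($A_f$) and ($A_g$), Algorithm 1 satisfies, for every $n\ge1$,*

$$\operatorname{gap}(z_n)\le\frac{13QA}{n+n_0},\qquad|\theta_n-\theta^*|\le\frac{3A}{n+n_0}.$$

**Proof.** For $(x',y')\in Z$, inequality (5) gives

$$V(x_n,y')-\theta_n\le\frac{|\Phi_n(z_n)|}m+\rho_n,\qquad\theta_n-V(x',y_n)\le\frac{|\Phi_n(z_n)|}m+\rho_n+\frac Et.$$

Add these inequalities and apply Lemma 3, noting that $6Q+7\le13Q$. The second bound is part of Lemma 3. □

**Remark 2.** Since $d_1\le\Theta$ and $r_1\le\|\nabla f(z_1)\|+\Theta B$, the constants involve neither the dimension nor an error bound for the game.

## 4. Counterexamples

When $g$ is constant, the gradient flow of a matrix game rotates around an interior equilibrium. We choose a nearly constant $g$ for which the oscillation of the current ratio enlarges two such rotations and locks their relative phase. The boundaries of the simplices stop the growth without destroying the lock. For small steps, the damping supplied by the extragradient correction is too weak to overcome this effect.

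Auxiliary symbols in this section are independent of those in Section 3.

### 4.1. A Model Vector Field

Identify $(u,v)\in\mathbb R^2\times\mathbb R^2$ with $w=u+iv\in\mathbb C^2$. For small $\varepsilon>0$, put

$$N=\langle u,v\rangle,\qquad\ell=u_1+u_2,\qquad s=1+\varepsilon\ell+\tfrac8{15}\varepsilon^2u_1v_2.$$

The descent–ascent field of $N/s$, multiplied by $s$, is

$$F:=s(-\nabla_u+i\nabla_v)\frac Ns=iw+\frac Ns(\nabla_us-i\nabla_vs).$$

With $c=(2,i)$, define

$$H=\{w:\operatorname{Re}(w_j/c_j)\le1,\ j=1,2\}=\{u_1\le2,\ v_2\le1\},\qquad\Gamma=\{e^{it}c:t\in\mathbb R\}.$$

The circle $\Gamma$ lies in $H$ and touches both bounding hyperplanes. We work in a small fixed neighborhood $U$ of $\Gamma$. In Sections 4.1 and 4.2, constants in $O(\cdot)$ are absolute. We write $\mathrm d\varphi[a]$ for the real derivative of $\varphi$ in the direction $a$, and a bar denotes complex conjugation.

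**Lemma 4.** *There is a polynomial map $\Psi$ that differs from the identity by $O(\varepsilon)$ in $C^2(U)$ and has the following property. The functions*

$$p_j=\log|\Psi_j/c_j|\quad(j=1,2),\qquad\psi=\arg\frac{\Psi_2}{i\Psi_1}\in(-\pi,\pi)$$

*satisfy on $U$*

$$\begin{aligned}\mathrm dp_j[F]&=\varepsilon^2\big(a_j+O(|p_1|+|p_2|+|\psi|+\varepsilon)\big),\qquad a_1=\tfrac18,\quad a_2=\tfrac12,\\ \mathrm d\psi[F]&=\varepsilon^2\big(-\tfrac58\psi+O(|p_1|+|p_2|+\psi^2+\varepsilon)\big).\end{aligned}$$

**Proof.** Let $\mathbf 1=(1,1)$, $q=w_1^2+w_2^2$ and $\chi=w_1+w_2$. Then $N=(q-\bar q)/(4i)$, $\ell=(\chi+\bar\chi)/2$, and

$$F=iw+\varepsilon N\mathbf 1+\varepsilon^2N\big(-\ell\mathbf 1+\tfrac8{15}(v_2,-iu_1)\big)+O(\varepsilon^3).$$

The function $k_1=q/4+\bar q/12$ satisfies

$$N+\mathrm dk_1[iw]=ik_1,\qquad \mathrm dk_1[\mathbf 1]-\ell=-\bar\chi/3.$$

Hence $\Psi^0=w+\varepsilon k_1\mathbf 1$ satisfies $\mathrm d\Psi^0[F]=i\Psi^0+\varepsilon^2G+O(\varepsilon^3)$, where

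$$G=N\big(-\tfrac13\bar\chi\,\mathbf 1+\tfrac8{15}(v_2,-iu_1)\big).$$

Split this cubic as $G=\sum_{d\in\{\pm1,\pm3\}}G^{(d)}$, where $G^{(d)}(e^{it}w)=e^{idt}G^{(d)}(w)$. Then $\mathrm dG^{(d)}[iw]=id\,G^{(d)}$. The part $W:=G^{(1)}$ consists of the products of $q$ with a conjugated variable:

$$W=q\Big(\frac{i\bar\chi}{12}+\frac{\bar w_2}{15},\ \frac{i\bar\chi}{12}-\frac{\bar w_1}{15}\Big).$$

Setting $\Psi=\Psi^0+\varepsilon^2\sum_{d\ne1}G^{(d)}/(i(1-d))$ removes the other parts. Thus $\mathrm d\Psi[F]=i\Psi+\varepsilon^2W+O(\varepsilon^3)$, and

$$\frac{\mathrm d\Psi_j[F]}{\Psi_j}=i+\varepsilon^2\frac{W_j}{w_j}+O(\varepsilon^3). \tag{10}$$

The quotients $W_j/w_j$ are invariant under $w\mapsto e^{it}w$. They are therefore smooth functions of $|w_1|$, $|w_2|$ and the relative phase. At $w=c$,

$$\frac{W_1}{w_1}=\frac18+\frac{3i}{20},\qquad\frac{W_2}{w_2}=\frac12+\frac{3i}{20}.$$

At $w=(2,ie^{i\phi})$,

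$$\frac{W_2}{w_2}-\frac{W_1}{w_1}=(-5\sin\phi-3i\cos\phi)\Big(\frac{\cos\phi-1}6+\frac i8\Big),$$

whose imaginary part is $-\frac58\phi+O(\phi^2)$. Take real and imaginary parts in (10) and use $\Psi=w+O(\varepsilon)$. □

### 4.2. A Trapping Region

The next lemma accounts for the projection, the discrete steps and small errors.

**Lemma 5.** *Let $\varepsilon>0$ be sufficiently small. Consider a finite or infinite sequence with $w^1\in H$, $\operatorname{dist}(w^1,\Gamma)\le\varepsilon$ and*

$$w^{n+1}=P_H\big(w^n+h_n(F(w^n)+\xi^n)\big),\qquad0<h_n\le\varepsilon^3,\quad\|\xi^n\|\le\varepsilon^3. \tag{11}$$

*Then $\operatorname{dist}(w^n,\Gamma)=O(\varepsilon^{1/4})$ for all $n$. If $\sum h_n=\infty$, then also*

$$\liminf_{k\to\infty}\frac{\sum_{n\le k}h_ns(w^n)\,\ell(w^n)}{\sum_{n\le k}h_ns(w^n)}\ge2\varepsilon. \tag{12}$$

**Proof.** Fix $C_0$ such that $\|F-iw\|\le(C_0-1)\varepsilon$ on $U$. Put $\kappa=\varepsilon^{1/3}$, $p=p_1+p_2$ and $\alpha_j=\arg(w_j/c_j)\in[0,2\pi)$. Let $\mathcal T$ be the set of $w\in H\cap U$ that satisfy, for $j=1,2$ and both signs,

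$$\text{(a)}\ \ |w_j/c_j|-2C_0\varepsilon\alpha_j\le1+\varepsilon,\qquad\text{(b)}\ \ \kappa p-p_j\le\kappa,\qquad\text{(c)}\ \ \kappa p\pm\psi\le\varepsilon^{1/4}.$$

At $w^1$, condition (a) holds and $p_j,\psi=O(\varepsilon)$, so $w^1\in\mathcal T$.

On $\mathcal T$, condition (a) bounds $p_j$ above by $O(\varepsilon)$, and adding the two conditions (b) gives $p\ge-3\kappa$. Hence

$$p_j=O(\kappa),\qquad\psi=O(\varepsilon^{1/4}),\qquad\operatorname{dist}(w,\Gamma)=O(\varepsilon^{1/4}).$$

For the first claim, it remains to show that a step (11) maps $\mathcal T$ into itself.

*The effect of one step.* Let $w\in\mathcal T$, and let $\Delta$ denote the change in one step. The next point is

$$w_j^+=w_j+h(F_j+\xi_j)-\lambda_jc_j,\qquad0\le\lambda_j=O(h).$$

In particular, the step stays in $U$. Put $\lambda=\lambda_1+\lambda_2$.

If $\lambda_j>0$, then $\operatorname{Re}(w_j^+/c_j)=1$. Together with $|w_j/c_j|\le1+O(\varepsilon)$, this shows that

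$$\lambda_j>0\quad\Longrightarrow\quad w_j/c_j=1+O(\varepsilon^{1/2})\ \text{ and }\ p_j=O(\varepsilon). \tag{13}$$

The projection therefore contributes $-\lambda_j+O(\varepsilon^{1/2}\lambda)$ to the change of a local branch of $\log\Psi_j$. The error $\xi$ and the Taylor remainder contribute $O(h\varepsilon^3)$. By Lemma 4,

$$\begin{aligned}\Delta p_j&=h\varepsilon^2\big(a_j+O(\varepsilon^{1/4})\big)-\lambda_j+O(\varepsilon^{1/2}\lambda),\\ \Delta\psi&=h\varepsilon^2\big(-\tfrac58\psi+O(\kappa)\big)+O(\varepsilon^{1/2}\lambda).\end{aligned} \tag{14}$$

*Condition (a).* The step has length $O(\varepsilon^3)$, so (a) is preserved if $|w_j/c_j|\le1+\varepsilon/2$. Otherwise, $w\in H$ forces $\cos\alpha_j\le(1+\varepsilon/2)^{-1}$. Then $\alpha_j$ is at least a constant times $\varepsilon^{1/2}$ away from $0$ and $2\pi$, and the step does not cross its branch cut. The choice of $C_0$ and (13) give

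$$\Delta|w_j/c_j|\le C_0\varepsilon h-\lambda_j/2,\qquad\Delta\alpha_j\ge h/2-\lambda_j.$$

The left side of (a) thus changes by at most $(2C_0\varepsilon-\frac12)\lambda_j\le0$.

*Condition (b).* If $\kappa p-p_j\le\kappa/2$, the step is too short to violate (b). Otherwise $p_j\le-\kappa/3$, so $\lambda_j=0$ by (13). Since $\varepsilon^{1/2}=o(\kappa)$, (14) gives

$$\Delta(\kappa p-p_j)=h\varepsilon^2\big(-a_j+O(\varepsilon^{1/4})\big)-\kappa\lambda+O(\varepsilon^{1/2}\lambda)\le0.$$

*Condition (c).* Fix a sign. Again we may assume that $\kappa p\pm\psi>\varepsilon^{1/4}/2$, so that $\pm\psi\ge\varepsilon^{1/4}/3$. Since $\kappa=o(\varepsilon^{1/4})$, (14) gives

$$\Delta(\kappa p\pm\psi)\le h\varepsilon^2\big(-\tfrac5{24}\varepsilon^{1/4}+O(\kappa)\big)-\kappa\lambda+O(\varepsilon^{1/2}\lambda)\le0.$$

This proves that $\mathcal T$ is invariant.

*The averages.* All sums below run over $n\le k$, and $I=\sum h_n$. Summing the first line of (14) gives $\sum\lambda=O(1+\varepsilon^2I)$. The formula for $F$ gives

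$$\Delta(v_1+v_2)=h\ell+O(\varepsilon^2h+\lambda),\qquad\Delta(\chi^2)=2ih\chi^2+O(\varepsilon h+\lambda).$$

The left sides telescope, so $\sum h\ell=O(1+\varepsilon^2I)$ and $\sum h\chi^2=O(1+\varepsilon I)$. Now $\ell^2=(|\chi|^2+\operatorname{Re}\chi^2)/2$, and $|\chi|^2=5+O(\varepsilon^{1/4})$ on $\mathcal T$. Therefore

$$\sum hs\ell=\sum h\ell+\varepsilon\sum h\ell^2+O(\varepsilon^2I)=\big(\tfrac52+O(\varepsilon^{1/4})\big)\varepsilon I+O(1).$$

Since $\sum hs=(1+O(\varepsilon))I$ and $I\to\infty$, (12) follows. □

### 4.3. Ratio Games

We now realize the model as a game of the form (2). The two players may use any fixed ratio $\tau$ of step sizes.

**Theorem 3.** *Let $0<\zeta<1$ and $\tau>0$. There are a $3\times3$ ratio game (2) with a unique equilibrium, constants $\delta,\gamma>0$, and a nonempty relatively open set $\Omega\subset Z$ with the following property. Suppose that $z_1\in\Omega$ and*

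$$\begin{aligned}x_{n+1}&=P_X\big(x_n-\eta_n(\nabla_xV(z_n)+e_n)\big),\\ y_{n+1}&=P_Y\big(y_n+\tau\eta_n(\nabla_yV(z_n)+e'_n)\big),\end{aligned} \tag{15}$$

*where $0<\eta_n\le\delta$ and $\|e_n\|,\|e'_n\|\le\delta$. Then $\operatorname{gap}(z_n)\ge\gamma$ for all $n$. If $\sum\eta_n=\infty$, then also*

$$\liminf_{k\to\infty}\ \operatorname{gap}\Big(\frac{\sum_{n\le k}\eta_nz_n}{\sum_{n\le k}\eta_n}\Big)\ge\gamma.$$

*For $\tau=4$, the set $\Omega$ contains the pair of uniform strategies.*

**Proof.** *Coordinates.* Let

$$o=(0,\tfrac12,\tfrac12),\qquad E_1=\frac{(-2,1,1)}{\sqrt6},\qquad E_2=\frac{(0,1,-1)}{\sqrt2},$$

$$\sigma=\frac{\min\{1,2/\sqrt\tau\}}{4\sqrt6},\qquad\sigma'=\sigma\sqrt\tau\le\frac1{2\sqrt6}.$$

Parametrize the planes of the two simplices by the similarities

$$x=o+\sigma\big((u_1-2)E_1+u_2E_2\big),\qquad y=o+\sigma'\big((v_2-1)E_1+v_1E_2\big).$$

The first coordinates of $x$ and $y$ are both nonnegative exactly when $w\in H$. On $\Gamma$ we have $|u_1|,|v_1|\le2$ and $|u_2|,|v_2|\le1$, so the other four coordinates are at least $\frac13-\frac1{2\sqrt3}>0$. Thus, in these coordinates, $Z\subset H$ and the two sets coincide near $\Gamma$.

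The point $w=0$ is interior to $Z$. If $\tau=4$, the point $-c\in\Gamma$ is the uniform pair.

*The game.* The functions $N$ and $s$ are affine in each of $x$ and $y$. On $Z$ they are therefore the bilinear forms given by their values $N_{ij}$ and $s_{ij}$ at pairs of vertices. Let $s_{\max}=\max s_{ij}$.

As $\varepsilon\to0$, every $s_{ij}$ tends to $1$. Fix $\varepsilon$ so small that $s_{ij}\ge\zeta s_{\max}>0$, that Lemma 5 applies, and that its sequences stay in the region where $\|w\|\ge1$ and $Z$ coincides with $H$. Put

$$S_{ij}=\frac{s_{ij}}{s_{\max}},\qquad R_{ij}=\frac{S_{ij}}2+\frac{aN_{ij}}{s_{\max}},$$

with $a>0$ so small that $0\le R_{ij}\le1$. Then $V=\frac12+aN/s$.

For some $\delta_0>0$, each simplex contains the disc of radius $\delta_0$ about the origin of its coordinates. Let the maximizer deviate to the point of its disc furthest along $u$, and the minimizer to the point furthest along $-v$. This gives

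$$\operatorname{gap}(x,y)\ge\frac{a\delta_0}{s_{\max}}(\|u\|+\|v\|)\qquad\text{on }Z. \tag{16}$$

In particular, $w=0$ is the only equilibrium.

*The iteration.* Let $\Omega=\{w\in Z:\operatorname{dist}(w,\Gamma)<\varepsilon\}$. Components normal to the planes of the simplices do not affect the projections. Since $\tau/\sigma'^2=1/\sigma^2$, iteration (15) becomes

$$w^{n+1}=P_Z\big(w^n+h_n(F(w^n)+\xi^n)\big),\qquad h_n=\frac{a\eta_n}{\sigma^2s(w^n)},$$

where $\|\xi^n\|$ is at most a game-dependent constant times $\delta$. Choose $\delta$ so that $h_n\le\varepsilon^3$ and $\|\xi^n\|\le\varepsilon^3$.

We claim that the sequence satisfies (11). Suppose that it does so up to $w^n$. By Lemma 5, the next projection onto $H$ lies in the region where $H$ and $Z$ coincide. Since $Z\subset H$, it is also the projection onto $Z$. The claim follows by induction.

Lemma 5 and (16) now bound $\operatorname{gap}(z_n)$ away from zero. The weights $h_ns(w^n)$ are proportional to $\eta_n$ and $\ell$ is linear, so (12) and (16) give the assertion on averages. □

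**Corollary 1.** *Let $0<\zeta<1$ and $\bar\eta>0$. There are a $3\times3$ ratio game (2) and a nonempty relatively open set of initial points from which the gap stays bounded away from zero, for every sequence $\eta_n\in(0,\bar\eta]$, under each of the following methods:*

1. *the extragradient method (3);*
2. *Popov's optimistic method [20], which uses $\widetilde\nabla V(\bar z_{n-1})$ in place of $\widetilde\nabla V(z_n)$ in (3), with $\bar z_0\in Z$;*
3. *method (3) with $\widetilde\nabla V$ replaced by the Dinkelbach direction $\widetilde\nabla f-V\widetilde\nabla g$.*

*The conclusion persists in all sufficiently close $3\times3$ games. There is also a $3\times12$ ratio game (2) in which these methods fail in the same way from the uniform strategies.*

**Proof.** In all three methods, $\|\bar z_n-z_n\|$ is at most a constant times $\eta_n$. Each therefore has the form (15) with $\tau=1$ and errors of order $\eta_n$. For the third method, the step size in (15) is $\eta_ng(z_n)$. Theorem 3 thus applies to all sufficiently small steps.

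Replacing $R$ by $S/2+\beta(R-S/2)$ with $0<\beta\le1$ preserves (2) and multiplies all search directions by $\beta$. A small $\beta$ therefore covers the whole range $(0,\bar\eta]$. A small perturbation of the game adds a uniformly small error in (15) and changes the gap uniformly little.

For the last claim, apply the same argument to the game for $\tau=4$ and list each column four times. From the uniform strategies, the copies of a column keep equal weights. Their total weights follow the iteration of the $3\times3$ game with the maximizer's step multiplied by four. □

Tuning the step size to the game does not restore global convergence.

**Corollary 2.** *For every $\zeta\in(0,1)$ there is a $5\times5$ ratio game (2) with the following property. For every $\eta>0$, method (3) with $\eta_n\equiv\eta$ has an initial point for which $\inf_n\operatorname{gap}(z_n)>0$.*

**Proof.** Take the game of Corollary 1 with $\bar\eta=1$ and write $R=S/2+A$. Add two rows and two columns. Give all new entries of $S$ the value $1$, and extend $A$ to

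$$\begin{pmatrix}A&-K\mathbf 1_{3\times2}\\ K\mathbf 1_{2\times3}&\Lambda\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\end{pmatrix},\qquad\Lambda=K+2.$$

We analyze this game first. Multiplying the extended $A$ by a small positive number then restores (2) and only rescales $\eta$.

*Steps $\eta\le1$.* Choose $K>0$ so large that, throughout the original face, the new rows have larger partial derivatives of $V$ than all old rows, and the new columns have smaller ones than all old columns.

For any vector $d$, the projection of $x-\eta d$ onto the old simplex has coordinates $(x_i-\eta d_i-\vartheta)_+$, with a threshold $\vartheta\ge-\eta\max_{i\le3}d_i$. By the choice of $K$, the same threshold gives the new rows weight zero. The same argument applies to the columns. The original face is therefore invariant under both projections in (3). Adding strategies cannot decrease the gap, so Corollary 1 applies.

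*Steps $\eta>1$.* At a pair of new pure strategies, each player's best partial derivative beats all the others by at least $\Lambda-K=2$. A projected step with these gradients, from any point of $Z$, thus lands on the pair of pure best responses. The best-response map is

$$(4,4)\mapsto(5,4)\mapsto(5,5)\mapsto(4,5)\mapsto(4,4).$$

One iteration of (3) applies it twice. The iterates starting at $(4,4)$ therefore alternate between $(4,4)$ and $(5,5)$, and both points have gap $2\Lambda$. □

**Remark 3.** Game (2) is a two-state Markov game with discount factor $1-\zeta$. In the first state, the action pair $(i,j)$ pays $R_{ij}$ and keeps the state with probability $(1-S_{ij})/(1-\zeta)$. Otherwise play moves to an absorbing state with zero payoff. Hence, with directly parametrized policies and exact gradients, extragradient and optimistic policy gradient methods can fail for every discount factor in $(0,1)$.

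## 5. Conclusions

Resetting the Dinkelbach parameter to the current ratio works for convex–concave fractional minimization, but it can sustain oscillations in a game. We proved that the extragradient method can fail in ratio games with three strategies per player, however close the denominator is to a constant. A slowly updated parameter combined with a vanishing anchor restores convergence of the iterates, with an $O(1/n)$ last-iterate gap under ($A_f$) and ($A_g$). Our construction does not decide whether the extragradient method with small steps converges when one player has only two strategies.

## References

1. von Neumann, J. A model of general economic equilibrium. *Rev. Econ. Stud.* **1945**, 13, 1–9.
2. Shapley, L.S. Stochastic games. *Proc. Natl. Acad. Sci. USA* **1953**, 39, 1095–1100.
3. Daskalakis, C.; Foster, D.J.; Golowich, N. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.
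4. Dinkelbach, W. On nonlinear fractional programming. *Manag. Sci.* **1967**, 13, 492–498.
5. Boţ, R.I.; Csetnek, E.R. Proximal-gradient algorithms for fractional programming. *Optimization* **2017**, 66, 1383–1396.
6. Prangprakhon, M.; Feesantia, T.; Nimana, N. An adaptive projection gradient method for solving nonlinear fractional programming. *Fractal Fract.* **2022**, 6, 566.
7. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, 12, 747–756.
8. Anagnostides, I.; Panageas, I.; Farina, G.; Sandholm, T. Optimistic policy gradient in multi-player Markov games with a single controller: Convergence beyond the Minty property. *AAAI*, 2024.
9. Hsieh, Y.-P.; Mertikopoulos, P.; Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.
10. van der Wal, J. Discounted Markov games: Generalized policy iteration method. *J. Optim. Theory Appl.* **1978**, 25, 125–138.
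11. Wei, C.-Y.; Lee, C.-W.; Zhang, M.; Luo, H. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.
12. Cen, S.; Chi, Y.; Du, S.S.; Xiao, L. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.
13. Song, Z.; Lee, J.D.; Yang, Z. Can we find Nash equilibria at a linear rate in Markov games? *ICLR*, 2023.
14. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, 185, 1–35.
15. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, 73, 957–961.
16. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
17. Cai, Y.; Oikonomou, A.; Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
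18. Sanders, J.A.; Verhulst, F.; Murdock, J. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed.; Springer, 2007.
19. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, 15, 229–251.
20. Popov, L.D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **1980**, 28, 845–848.
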